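\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Multiple-Function Approximated Coded Computing: A Short Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berrut approximated coded computing (BACC) tolerates stragglers by interpolating the responses of the remaining workers. Borah, Kim, Harshan, Kruglik and Kiah recently extended it to several target functions in one round, using Berrut basis functions as masks. Their main theorem bounds the reconstruction error when each target function, composed with the encoder, is twice continuously differentiable, and the $N$ workers are placed at Chebyshev points of the second kind. Its proof imports the BACC error theorem, which rests on a general interpolation theorem and on estimates for the gaps left by the $s$ stragglers and for the ratios of adjacent gaps. We give a short proof of the same theorem that imports no error bound and involves no gap ratios. The idea is that the terms of the Berrut denominator are convex in the Chebyshev angle. The responding nodes can therefore be pushed to an endpoint, and the resulting lower bound telescopes. Under the same assumptions, the argument replaces the original prefactor, of order $(s+1)^3/N$, by $4\pi(s+1)/(N-1)$. We also obtain brief proofs of the companion results on product masks and on the derivatives of the Berrut basis at the encoding points.
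\end{abstract}

\section{Introduction}
\label{sec:intro}

In coded computing, a master adds redundancy to the inputs of its workers so that it need not wait for the slowest of them. Lagrange coded computing~\cite{lcc} does this exactly for polynomial computations. Berrut approximated coded computing (BACC)~\cite{bacc} gives up exactness in order to handle non-polynomial functions, and uses the rational interpolant of Berrut~\cite{berrut} for both encoding and decoding. For several polynomial functions over a finite field, Kim, Kruglik and Kiah~\cite{kkk} showed that masks allow all the computations to share one round.

Borah, Kim, Harshan, Kruglik and Kiah~\cite{source} carried the masking idea over to BACC. Their main result, \cite[Theorem~2]{source}, bounds the error of a construction whose masks are sums of Berrut basis functions. Its proof applies the product rule and then invokes \cite[Theorem~9]{bacc}, which carries the difficulty. That theorem specializes a bound of Floater and Hormann~\cite{fh}, expressed through the largest gap between nodes and a local mesh ratio. Both quantities must then be controlled for every set of $s$ stragglers, and the mesh ratio costs a factor of order $(s+1)^2$. The mesh ratio also underlies the analysis of random stragglers in~\cite{moradi}, and a factor of the same order appears for Chebyshev points of the first kind in~\cite{rbacc}.

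We show that the mesh ratio is not needed. Throughout, the workers are placed at Chebyshev points of the second kind and the interpolated functions are of class $C^2$, as in~\cite{source}. Our contributions are the following. (i)~We prove the single-function bound directly by a convexity argument, with a prefactor linear in $s+1$ (see Section~\ref{subsec:single} and Appendix~\ref{app:single}). (ii)~We deduce both error theorems of~\cite{source} in a few lines each, with smaller constants (see Sections~\ref{subsec:product} and~\ref{subsec:berrut}). (iii)~We derive the nodal derivative bounds of \cite[Lemma~1]{source} from a single identity (see Section~\ref{subsec:berrut}). The proofs use only calculus. Section~\ref{subsec:comparison} separates the new step from the steps that come from earlier work.

\section{System Model and Problem Formulation}
\label{sec:model}

We use the model of~\cite{source}. A master holds real matrices $\mathbf X_1,\ldots,\mathbf X_K$ and a partition $G_1,\ldots,G_L$ of $[K]=\{1,\ldots,K\}$. It wants $\psi_\ell(\mathbf X_i)$ for all $i\in G_\ell$ and $\ell\in[L]$. The functions $\psi_\ell$ take values in one space of matrices, on which we fix any norm $|\cdot|$. We write $\|f\|_\infty=\max_{z\in[-1,1]}|f(z)|$.

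Given nodes $x_1<\cdots<x_n$, the Berrut denominator and basis functions are
\begin{equation}
\label{eq:basis}
D(z)=\sum_{j=1}^{n}\frac{(-1)^j}{z-x_j},\qquad
\phi_{x_j}(z)=\frac{(-1)^j}{(z-x_j)D(z)}.
\end{equation}
Suppose that $z$ is not a node, and let $e_1<e_2<\cdots$ be the distances from $z$ to the nodes on its right. Put
\begin{equation}
\label{eq:side}
D_+(z)=\Bigl(\frac1{e_1}-\frac1{e_2}\Bigr)+\Bigl(\frac1{e_3}-\frac1{e_4}\Bigr)+\cdots,
\end{equation}
where the last term is unpaired if the number of these nodes is odd, and an empty sum is zero. Define $D_-(z)$ in the same way from the nodes on the left. If $m$ nodes lie to the left of $z$, then $D(z)=(-1)^m(D_-(z)+D_+(z))$. Every bracket in \eqref{eq:side} is positive, so
\begin{equation}
\label{eq:split}
|D(z)|=D_-(z)+D_+(z)>0.
\end{equation}
The singularities of $\phi_{x_j}$ at the nodes are removable, with $\phi_{x_j}(x_j)=1$ and $\phi_{x_j}(x_i)=0$ for $i\ne j$. Hence the basis functions are smooth on $\mathbb R$, and they sum to~$1$.

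\subsubsection{Encoding}
The encoding points are $\alpha_i=\cos\frac{(2i-1)\pi}{2K}$, $i\in[K]$. With their Berrut basis, the master forms $\mathbf u(z)=\sum_{i}\phi_{\alpha_i}(z)\mathbf X_i$. We set $F_\ell(z)=\psi_\ell(\mathbf u(z))$, so that $F_\ell(\alpha_i)=\psi_\ell(\mathbf X_i)$.

\subsubsection{Distribution of Shares and Joint Computation}
Let $\delta=\pi/(N-1)$. The $N$ workers correspond to the grid points $\cos k\delta$, $0\le k\le N-1$. The worker at the point $\beta$ receives $\mathbf u(\beta)$ and computes $h(\beta)$, where
\begin{equation}
\label{eq:joint}
h(z)=\sum_{\ell=1}^{L}F_\ell(z)Q_\ell(z)
\end{equation}
for scalar masks $Q_1,\ldots,Q_L$.

\subsubsection{Reconstruction}
An arbitrary set of $s$ workers fails to respond, where $0\le s\le N-2$. The grid points of the other $n=N-s$ workers serve as the nodes $x_1<\cdots<x_n$, and the master computes $r(z)=\sum_j\phi_{x_j}(z)h(x_j)$. We abbreviate
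\[
H=(s+1)\delta,\qquad
\varepsilon=\begin{cases}0,& N-s\text{ even},\\ 1,& N-s\text{ odd}.\end{cases}
\]
The question we address is: \emph{can $\|r-h\|_\infty$ be bounded from the number of stragglers alone, without examining the gaps that they leave?}

\section{Distributed Computing Schemes for Multiple Functions}
\label{sec:schemes}

We recall the two choices of masks studied in~\cite{source}.

\subsection{Product-Based Construction}
Here $Q_\ell$ is the polynomial $P_\ell(z)=\prod_{j\notin G_\ell}(z-\alpha_j)$, and we write $h_{\mathrm P}$ and $r_{\mathrm P}$ for $h$ and $r$. For $i\in G_\ell$, all other masks vanish at $\alpha_i$. The master therefore estimates $\psi_\ell(\mathbf X_i)$ by $r_{\mathrm P}(\alpha_i)/P_\ell(\alpha_i)$.

\subsection{Berrut-Mask Construction}
Here $Q_\ell$ is $M_\ell(z)=\sum_{i\in G_\ell}\phi_{\alpha_i}(z)$, and we write $h_{\mathrm B}$ and $r_{\mathrm B}$. Since $h_{\mathrm B}(\alpha_i)=\psi_\ell(\mathbf X_i)$ for $i\in G_\ell$, the estimate is $r_{\mathrm B}(\alpha_i)$ itself.

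\section{Theoretical Analysis}
\label{sec:analysis}

The bounds in~\cite{source} assume $s<N-3$ and carry the prefactor
\[
C_{N,s}=2(1+R_s)\sin\frac H2,\qquad R_s=\frac{(s+1)(s+3)\pi^2}{4}.
\]
Ours carry the prefactor $4H$, which is smaller. Indeed, $0<H\le\pi$ gives $H\le\pi\sin(H/2)$, while $1+R_s\ge1+3\pi^2/4>2\pi$. Therefore
\begin{equation}
\label{eq:compare}
4H\le4\pi\sin\frac H2\le\frac{2\pi}{1+R_s}\,C_{N,s}<C_{N,s}.
\end{equation}

\subsection{Approximation Error for a Single Function}
\label{subsec:single}

Both theorems below follow from this estimate, which is proved in Appendix~\ref{app:single}.

\begin{proposition}
\label{prop:single}
Let $f\in C^2([-1,1])$ and $0\le s\le N-2$. Let $r$ be the Berrut interpolant of $f$ at any $N-s$ of the points $\cos k\delta$, $0\le k\le N-1$. Then
\[
\|r-f\|_\infty\le4H\bigl(\|f''\|_\infty+\varepsilon\|f'\|_\infty\bigr).
\]
\end{proposition}

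\begin{remark}
When $N-s$ is odd, the prefactor in Proposition~\ref{prop:single} is best possible up to a factor $8\pi$. To see this, note that the $N-1$ grid intervals have mean length $2/(N-1)$, and that their lengths increase toward the center. So some $s+1$ consecutive intervals have total length $\Gamma\ge2H/\pi$. Delete the $s$ grid points between them, and let $z$ be the midpoint of the resulting gap. Then $D_\pm(z)\le2/\Gamma$. For $f(t)=t$ we obtain $|r(z)-f(z)|=1/|D(z)|\ge\Gamma/4\ge H/(2\pi)$.
\end{remark}

\subsection{Approximation Error of the Product-Based Construction}
\label{subsec:product}

\begin{theorem}
\label{thm:product}
Let $L\ge2$, let every group have size $K_\ell=K/L$, and put $d=(L-1)K_\ell$. If $F_1,\ldots,F_L\in C^2([-1,1])$ and $0\le s\le N-2$, then
\begin{align*}
\|r_{\mathrm P}-h_{\mathrm P}\|_\infty\le4H\,2^d\sum_{\ell=1}^{L}\Bigl[&\|F_\ell''\|_\infty+(d+\varepsilon)\|F_\ell'\|_\infty\\
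&+\frac{d(d-1+2\varepsilon)}{4}\|F_\ell\|_\infty\Bigr].
\end{align*}
\end{theorem}

In \cite[Theorem~1]{source}, the prefactor is $C_{N,s}$ and the last two coefficients are $2d^2+\varepsilon$ and $d^2(d^2-1)/3+\varepsilon d^2$. These are at least as large as ours, so that bound follows. If the $F_\ell$ and their first two derivatives are bounded uniformly in $K$ and $L$, then Theorem~\ref{thm:product} and \eqref{eq:compare} give an error of $O(Ld^22^d\sin(H/2))$. This implies the order estimate of~\cite{source}, which has $d^4$ in place of $d^2$.

\subsection{Approximation Error of the Berrut-Mask Construction}
\label{subsec:berrut}

For $q=0,1,2$, let
\[
A_q=\max_{\ell\in[L]}\|F_\ell^{(q)}\|_\infty,\qquad
\Lambda_K^{(q)}=\max_{z\in[-1,1]}\sum_{i=1}^{K}\bigl|\phi_{\alpha_i}^{(q)}(z)\bigr|.
\]

\begin{theorem}
\label{thm:berrut}
Let $G_1,\ldots,G_L$ be any partition of $[K]$. If $F_1,\ldots,F_L\in C^2([-1,1])$ and $0\le s\le N-2$, then
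\begin{align*}
\|r_{\mathrm B}-h_{\mathrm B}\|_\infty\le4H\Bigl[&A_2\Lambda_K^{(0)}+2A_1\Lambda_K^{(1)}+A_0\Lambda_K^{(2)}\\
&+\varepsilon\bigl(A_1\Lambda_K^{(0)}+A_0\Lambda_K^{(1)}\bigr)\Bigr].
\end{align*}
\end{theorem}

By \eqref{eq:compare}, the inequality remains true with $C_{N,s}$ in place of $4H$. In that form, the cases $\varepsilon=0$ and $\varepsilon=1$ are exactly the two bounds of \cite[Theorem~2]{source}.

The authors of~\cite{source} complement their theorem with bounds on
\[
\Lambda_{K,\alpha}^{(q)}=\max_{j\in[K]}\sum_{i=1}^{K}\bigl|\phi_{\alpha_i}^{(q)}(\alpha_j)\bigr|,\qquad q=1,2.
\]
The next statement is \cite[Lemma~1]{source} with explicit constants. It is not needed for the theorems, but it too has a short proof.

\begin{lemma}
\label{lem:nodal}
For any distinct ordered nodes $\alpha_1,\ldots,\alpha_K$, put $S_j=\sum_{i\ne j}|\alpha_j-\alpha_i|^{-1}$ and $T_j=\sum_{i\ne j}|\alpha_j-\alpha_i|^{-2}$. Then
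\[
\Lambda_{K,\alpha}^{(1)}\le2\max_jS_j,\qquad
\Lambda_{K,\alpha}^{(2)}\le4\max_j\,(T_j+S_j^2).
\]
For $\alpha_i=\cos\frac{(2i-1)\pi}{2K}$, we have $\Lambda_{K,\alpha}^{(1)}\le4K^2$ and $\Lambda_{K,\alpha}^{(2)}\le32K^4$. When $K=LK_\ell$, these bounds are $O(L^2K_\ell^2)$ and $O(L^4K_\ell^4)$.
\end{lemma}

\subsection{Theoretical Comparison with Earlier Proofs}
\label{subsec:comparison}

Several of our steps are known. The sign pattern \eqref{eq:split} is the reason why the interpolant has no real poles~\cite{berrut,fh}. Writing the error as a quotient and pairing the terms of its numerator is the method of~\cite{fh}. The passage from one function to several by the product rule is that of~\cite{source}. The recursion used for Lemma~\ref{lem:nodal} is the classical way to differentiate a barycentric basis~\cite{sw,bt}, and the node-separation estimate in that proof is taken from~\cite{source}.

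The difference lies in the lower bound for $|D(z)|$. The earlier route bounds it by the terms nearest to $z$. Two such terms can almost cancel, and the mesh ratio measures this loss. One then has to estimate, in the trigonometric geometry of the grid, both the largest gap and the ratio of adjacent gaps. The constant $R_s$ is the bound on that ratio from \cite[Theorem~7]{bacc}.

We keep every term on one side of $z$ instead. Convexity gives a telescoping lower bound that depends only on how many nodes lie on that side. Apart from its symmetry, we use two facts about the Chebyshev grid: the cosine is $1$-Lipschitz, and $1/(\cos t-z)$ is increasing and convex in $t$ while $\cos t>z$. No gap between responding nodes is computed, and stragglers at $\pm1$ need no separate treatment. This step replaces the general theorem of~\cite{fh} together with the spacing estimates of~\cite{bacc}.

The step has relatives in earlier work. Comparing an alternating sum of convex terms with half of a telescoping sum is a standard device for alternating series. Mascarenhas~\cite{masc} estimates the whole Berrut denominator for a complete equispaced grid. For the Lebesgue function, \cite[Lemma~6]{bacc} identifies consecutive stragglers as the worst case. We are not aware of an earlier BACC bound that is linear in $s+1$.

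\section{Summary and Future Directions}
\label{sec:summary}

For $C^2$ functions and workers at Chebyshev points of the second kind, one convexity estimate and the product rule give the error bounds of~\cite{source}, with a prefactor of order $(s+1)/N$. As in~\cite{source}, Theorem~\ref{thm:berrut} is expressed through the global quantities $\Lambda_K^{(q)}$, whereas Lemma~\ref{lem:nodal} concerns only the encoding points. We have not estimated the growth of $\Lambda_K^{(q)}$ in $K$, and doing so is a natural next step.

\appendices

\section{Proof of Proposition~\ref{prop:single}}
\label{app:single}

Put $B=\|f''\|_\infty+\varepsilon\|f'\|_\infty$. The error vanishes at the nodes, so we fix $z\in[-1,1]$ that is not a node. Let
\[
g(t)=\int_0^1f'\bigl(z+v(t-z)\bigr)\,dv .
\]
Then $f(t)-f(z)=(t-z)g(t)$, and on $[-1,1]$ we have $|g|\le\|f'\|_\infty$ and $|g'|\le\frac12\|f''\|_\infty$. Since the basis functions sum to~$1$,
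\[
r(z)-f(z)=-\frac1{D(z)}\sum_{j=1}^{n}(-1)^jg(x_j).
\]
Group the nodes into the pairs $(x_1,x_2),(x_3,x_4),\ldots$, leaving $x_n$ over if $n$ is odd. Let $\rho\le2$ be the total length of these pairs. Then
\begin{equation}
\label{eq:quotient}
|r(z)-f(z)|\le\frac{\frac\rho2\|f''\|_\infty+\varepsilon\|f'\|_\infty}{|D(z)|}\le\frac{B}{|D(z)|}.
\end{equation}

\emph{The case $H<1/2$.} We show that $|D(z)|\ge1/(4H)$. The grid is symmetric about $0$, and reflection exchanges $D_-$ and $D_+$. So we may assume that $z\le0$, say $z=\cos\theta$ with $\pi/2\le\theta\le\pi$.

Let $\theta>t_1>\cdots>t_p\ge0$ be the angles of the nodes to the right of $z$. At most $p+s$ multiples of $\delta$ lie in $[0,\theta)$, and hence
\begin{equation}
\label{eq:count}
\theta\le(p+s)\delta=(p-1)\delta+H.
\end{equation}
In particular $p\ge2$, because $\theta>H$.

On $[0,\theta)$, the function $a(t)=1/(\cos t-z)$ is increasing. It is also convex, since
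\[
a''(t)=\frac{1-z\cos t+\sin^2t}{(\cos t-z)^3}\ge0.
\]
The $t_j$ are distinct multiples of $\delta$, so for $1\le j<p$ we have $t_{j+1}\le t_j-\delta$ and $t_j\ge(p-j)\delta$. Monotonicity and then convexity give
\begin{align*}
a(t_j)-a(t_{j+1})&\ge a(t_j)-a(t_j-\delta)\\
&\ge a\bigl((p-j)\delta\bigr)-a\bigl((p-j-1)\delta\bigr)=:\Delta_j .
\end{align*}
By convexity again, $\Delta_1\ge\cdots\ge\Delta_{p-1}\ge0$, so the terms of odd index make up at least half of the sum. Now \eqref{eq:side} yields
\[
D_+(z)\ge\sum_{\substack{j<p\\ j\text{ odd}}}\Delta_j\ge\frac12\sum_{j<p}\Delta_j=\frac{a\bigl((p-1)\delta\bigr)-a(0)}2 .
\]
By \eqref{eq:count}, $0<\cos((p-1)\delta)-\cos\theta\le H$. Also $a(0)=1/(1-z)\le1$. Therefore
\[
|D(z)|\ge D_+(z)\ge\frac12\Bigl(\frac1H-1\Bigr)\ge\frac1{4H},
\]
and \eqref{eq:quotient} bounds the error by $4HB$.

\emph{The case $H\ge1/2$.} It suffices to bound the error by $2B$, and we use only that all distances are at most $2$. If one side of $z$ has an odd number of nodes, the unpaired term in \eqref{eq:side} gives $|D(z)|\ge1/2$. Otherwise $\varepsilon=0$, and the brackets of $D_-$ and $D_+$ correspond to the pairs that define $\rho$. Each bracket satisfies $1/e-1/e'\ge(e'-e)/4$, so $|D(z)|\ge\rho/4$. In either event, \eqref{eq:quotient} bounds the error by $2B\le4HB$. \hfill$\square$

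\section{Proof of Theorem~\ref{thm:product}}

The mask $P_\ell$ is a product of $d$ monic linear factors, each of modulus at most $2$ on $[-1,1]$. Thus $P_\ell$, $P_\ell'$ and $P_\ell''$ are bounded by $2^d$, $d\,2^{d-1}$ and $d(d-1)2^{d-2}$. The product rule in \eqref{eq:joint} gives
\begin{align*}
\|h_{\mathrm P}'\|_\infty&\le2^d\sum_\ell\Bigl[\|F_\ell'\|_\infty+\tfrac d2\|F_\ell\|_\infty\Bigr],\\
\|h_{\mathrm P}''\|_\infty&\le2^d\sum_\ell\Bigl[\|F_\ell''\|_\infty+d\|F_\ell'\|_\infty+\tfrac{d(d-1)}4\|F_\ell\|_\infty\Bigr].
\end{align*}
Apply Proposition~\ref{prop:single} to $f=h_{\mathrm P}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:berrut}}

Let $\ell(i)$ be the index of the group that contains $i$. Then $h_{\mathrm B}=\sum_{i=1}^{K}F_{\ell(i)}\phi_{\alpha_i}$, which is of class $C^2$. For $q=1,2$, the product rule gives
\[
\|h_{\mathrm B}^{(q)}\|_\infty\le\sum_{k=0}^{q}\binom qkA_{q-k}\Lambda_K^{(k)}.
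\]
Apply Proposition~\ref{prop:single} to $f=h_{\mathrm B}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:nodal}}

Write $\phi_i=\phi_{\alpha_i}$, fix $j$, and put $w_i=1/|\alpha_j-\alpha_i|$ for $i\ne j$. By \eqref{eq:basis}, $(z-\alpha_i)\phi_i(z)=\pm(z-\alpha_j)\phi_j(z)$, with a sign that does not depend on $z$. Differentiating $q\ge1$ times at $\alpha_j$, we get
\[
(\alpha_j-\alpha_i)\phi_i^{(q)}(\alpha_j)+q\,\phi_i^{(q-1)}(\alpha_j)=\pm q\,\phi_j^{(q-1)}(\alpha_j).
\]
Moreover, $\sum_i\phi_i=1$ implies $|\phi_j^{(q)}|\le\sum_{i\ne j}|\phi_i^{(q)}|$.

Taking $q=1$ gives $|\phi_i'(\alpha_j)|=w_i$ for $i\ne j$, and hence $|\phi_j'(\alpha_j)|\le S_j$. The total is at most $2S_j$. Taking $q=2$ then gives $|\phi_i''(\alpha_j)|\le2w_i(w_i+S_j)$ for $i\ne j$. These terms sum to at most $2(T_j+S_j^2)$, and the term $i=j$ at most doubles the sum.

For the Chebyshev points, let $\gamma=|i-j|\pi/(2K)$. The mean $\mu$ of the angles of $\alpha_i$ and $\alpha_j$ lies in $[\gamma,\pi-\gamma]$, so
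\[
|\alpha_i-\alpha_j|=2\sin\mu\sin\gamma\ge2\sin^2\gamma\ge\frac{2|i-j|^2}{K^2}.
\]
Consequently $S_j\le K^2\sum_{m\ge1}m^{-2}<2K^2$. Since $T_j\le S_j^2$, the stated constants follow. \hfill$\square$

\begin{thebibliography}{11}

\bibitem{lcc} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. A. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. 22nd Int. Conf. Artif. Intell. Stat.}, 2019, pp. 1215--1225.

\bibitem{bacc} T. Jahani-Nezhad and M. A. Maddah-Ali, ``Berrut approximated coded computing: Straggler resistance beyond polynomial computing,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 45, no. 1, pp. 111--122, 2023.

\bibitem{berrut} J.-P. Berrut, ``Rational functions for guaranteed and experimentally well-conditioned global interpolation,'' \emph{Comput. Math. Appl.}, vol. 15, no. 1, pp. 1--16, 1988.

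\bibitem{kkk} W. Kim, S. Kruglik, and H. M. Kiah, ``Verifiable coded computation of multiple functions,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 19, pp. 8009--8022, 2024.

\bibitem{source} R. Borah, W. Kim, J. Harshan, S. Kruglik, and H. M. Kiah, ``Multiple-function approximated coded computing: Constructions and error bounds,'' arXiv:2610.16549, 2026.

\bibitem{fh} M. S. Floater and K. Hormann, ``Barycentric rational interpolation with no poles and high rates of approximation,'' \emph{Numer. Math.}, vol. 107, pp. 315--331, 2007.

\bibitem{moradi} P. Moradi and M. A. Maddah-Ali, ``General coded computing in a probabilistic straggler regime,'' arXiv:2502.00645, 2025.

\bibitem{rbacc} R. Borah and J. Harshan, ``Robust Berrut-approximated coded computing via discrete cosine transforms,'' arXiv:2607.22427, 2026.

\bibitem{sw} C. Schneider and W. Werner, ``Some new aspects of rational interpolation,'' \emph{Math. Comp.}, vol. 47, no. 175, pp. 285--299, 1986.

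\bibitem{bt} J.-P. Berrut and L. N. Trefethen, ``Barycentric Lagrange interpolation,'' \emph{SIAM Review}, vol. 46, no. 3, pp. 501--517, 2004.

\bibitem{masc} W. F. Mascarenhas, ``On the rate of convergence of Berrut's interpolant at equally spaced nodes,'' arXiv:1708.04235, 2017.

\end{thebibliography}
\end{document}
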